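# With infinite data, the Bayesian temperature is always stationary, and it can be the worst

Claude

*Autonomous unpublished manuscript*

## Abstract

The cold posterior effect (CPE) is the observation that a posterior with temperature $T<1$ can predict better than the Bayesian posterior. Zhang et al. (2023) measure it by the slope of the test loss at $T=1$. We ask what remains of this slope, and of the whole curve, when the model and prior are fixed and the sample size tends to infinity. For classifiers with bounded log-loss, we determine exactly which continuous curves occur, up to an additive constant. *The slope at $T=1$ always vanishes, and for smooth curves there is no other restriction.* For a simple Bayesian histogram, every other temperature is strictly better than $T=1$. Cooling can multiply the limiting loss by a factor arbitrarily close to $T$, and by no smaller factor. With data augmentation, even the slope is unrestricted.

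## 1 Introduction

A tempered posterior raises the likelihood to a power $\lambda=1/T$. Wenzel et al. (2020) found that Bayesian neural networks often predict better at low temperatures. Proposed causes of this cold posterior effect include the prior (Fortuin et al., 2022), the likelihood (Aitchison, 2021) and data augmentation (Izmailov et al., 2021).

Zhang et al. (2023) define the CPE as a negative derivative of the test loss at $\lambda=1$, and show that it implies underfitting. They regard the Bayesian posterior as optimal when the derivative vanishes, and expect little gain from cooling when it is small. Their analysis concerns one finite dataset. It leaves open whether more data must flatten the slope, and whether a flat slope means that tempering has become useless.

One line of research treats posteriors that concentrate. In that case, McLatchie et al. (2024) show that the temperature eventually has no effect on predictions. The limiting curve of test loss against $\lambda$ is then constant.

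Another line treats posteriors that behave badly at all large sample sizes. Diaconis and Freedman (1993) showed that hierarchical histogram priors can be inconsistent when the labels are fair coins. Grünwald and Langford (2007) and Grünwald and van Ommen (2017) exhibit inconsistency under misspecification, and the latter propose $\lambda<1$ as a repair. Zhu et al. (2026) determine the worst limiting zero-one error of a PAC-Bayesian rule at each regularization strength. These works do not determine how the limiting log-losses of *one* problem at *different* temperatures are related.

This work determines that relation, with no assumption of concentration or correct specification.

**Contributions.** **(i)** In Section 3 we prove that every limit curve is stationary at $\lambda=1$. **(ii)** In Section 4 we show that $\lambda=1$ can be the unique worst choice, find the largest factor that cooling can gain, and characterize the continuous limit curves. **(iii)** In Section 5 we show that augmentation by an exact symmetry removes every restriction on the shape of a continuous curve.

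## 2 Background

### 2.1 Notation

A *problem* consists of a distribution $\nu$ on input–label pairs, a jointly measurable model $p(y|x,\theta)$ and a prior $p(\theta)$. None of them depends on the sample size. We assume throughout that the label set is finite and that, for some $M<\infty$ depending on the problem,
$$0\le-\ln p(y|x,\theta)\le M .$$
The parameter space is arbitrary. The data $D_n$ are $n$ independent draws from $\nu$.

We write $I\subset(0,\infty)$ for a compact interval with $1$ in its interior. The notation $f\asymp f'$ means $C^{-1}f'\le f\le Cf'$ for a constant $C>0$. Integrals $\int_1^\lambda$ are oriented.

### 2.2 Tempered posteriors

The tempered posterior is $p_n^\lambda(\theta)\propto p(D_n|\theta)^\lambda p(\theta)$. Following Zhang et al. (2023), the test loss of a distribution $\rho$ is its Bayes loss, and its training loss is its empirical Gibbs loss:
$$B(\rho)=\mathbb E_\nu\big[-\ln \mathbb E_\rho\, p(y|x,\theta)\big],\qquad \hat G(\rho,D_n)=\mathbb E_\rho\big[-\tfrac1n\ln p(D_n|\theta)\big].$$
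Their averages over the data are
$$b_n(\lambda)=\mathbb E\,B(p_n^\lambda),\qquad g_n(\lambda)=\mathbb E\,\hat G(p_n^\lambda,D_n).$$
The function $g_n$ takes values in $[0,M]$. It is nonincreasing, because the derivative of the training loss is a negative multiple of a variance (Zhang et al., 2023, Theorem 2).

Data augmentation (DA) with a random transformation $t$ gives the DA-tempered posterior
$$p^\lambda_{n,\mathrm{DA}}(\theta)\propto \exp\Big(\lambda\sum_{i\le n}\mathbb E_t\ln p(y_i|t(x_i),\theta)\Big)\,p(\theta).$$

## 3 Every limit curve is stationary at the Bayesian posterior

**Definition 1.** The *limit curve* of a problem is $\beta(\lambda)=\lim_n b_n(\lambda)$, wherever the limit exists. There is a *permanent CPE* if $\beta(\lambda)<\beta(1)$ for some $\lambda>1$.

For a nonincreasing function $g$, put
$$K_g(\lambda)=\int_1^\lambda\big(g(s)-g(\lambda)\big)\,ds .$$
This is nonnegative on both sides of $1$. Our starting point is an exact decomposition. The proofs for this section are in Appendix A.

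**Proposition 2.** Let $\lambda>0$ and $u_n=\int_1^\lambda g_n(s)\,ds$. For every $n\ge1$,
$$b_n(\lambda)-b_n(1)=n(u_{n+1}-u_n)+K_{g_{n+1}}(\lambda)-R_n(\lambda), \tag{1}$$
where $0\le R_n(\lambda)\le M^2(\lambda-1)^2/8$.

The first term telescopes after division by $n$. Hence, with $H=\sum_{n=n_0}^{n_1}1/n$,
$$\frac1H\sum_{n=n_0}^{n_1}\frac{b_n(1)-b_n(\lambda)}{n}\le\frac{M|\lambda-1|}{H}+\frac{M^2(\lambda-1)^2}{8}.$$
This bound holds whether or not a limit exists. Over a long range of sample sizes, only a gain of second order in $\lambda-1$ can survive.

**Theorem 3.** Suppose that the limit curve $\beta$ exists on $I$. Then there is a nonincreasing $g:I\to[0,M]$ such that
$$-\frac{M^2}{8}(\lambda-1)^2\le\beta(\lambda)-\beta(1)-K_g(\lambda)\le0\qquad(\lambda\in I). \tag{2}$$
In particular, $\beta$ is differentiable at $1$ and $\beta'(1)=0$. If the training losses $g_n$ converge pointwise, $g$ can be taken to be their limit.

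**Insight 1.** In the limit, the Bayesian posterior passes the zero-slope test however badly the model is specified. Moreover, a fall in the limiting training loss under cooling enters (2) through $K_g\ge0$, as a contribution that *raises* the test loss.

## 4 Misspecification and the permanent CPE

Stationarity might suggest that the Bayesian posterior is at least locally optimal. We now show that it need not be. The proofs are in Appendix B.

**A Bayesian histogram:** Let $x$ be uniform on $[0,1)$, and let $y$ be independent of $x$ and uniform on $k\ge2$ labels. For $j\ge1$, define
$$C_j=[\log_2 j,\ \log_2(j+1))\pmod 1 .$$
For each $N\ge1$, the bins $C_N,\dots,C_{2N-1}$ partition $[0,1)$. Going from $N$ to $N+1$ splits the largest bin. These partitions are due to de Bruijn and Erdős (1949).

Fix $a,c>0$. The prior draws $N$ with probability proportional to $e^{-cN}$. It then draws an independent uniform label $\sigma_j$ for each bin. On $C_j$, the model regards that label as unlikely:
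$$p(y|x,\theta)=p(y|\sigma_j)=\frac{e^{-2a\mathbf 1\{y=\sigma_j\}}}{k-1+e^{-2a}} .$$
As in Diaconis and Freedman (1993), the posterior fits the noise by using more and more bins. What matters here is how the resulting loss depends on $\lambda$.

**Theorem 4.** Let $k=2$ and let $a,c>0$ be arbitrary. For every $\lambda>0$, $B(p_n^\lambda)$ converges in probability to a constant $\beta_0(\lambda)$. The function $\beta_0$ is continuous, and on every interval $I$,
$$\beta_0(1)-\beta_0(\lambda)\asymp(\lambda-1)^2 .$$
In particular, $\beta_0(\lambda)<\beta_0(1)$ for every $\lambda\ne1$.

So this Bayesian posterior has a permanent cold effect and a permanent warm effect. In the terminology of Zhang et al. (2023), it underfits and overfits at once.

**The size of a permanent CPE:** The gain is quadratic near $\lambda=1$, but at a fixed temperature it can be most of the loss.

**Theorem 5.** Let $\lambda>1$. In every problem for which $\beta(1)$ and $\beta(\lambda)$ exist,
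$$\beta(\lambda)\ge\beta(1)/\lambda .$$
The factor $1/\lambda$ is sharp. For each $k\ge2$, there is a sequence of $k$-label histograms for which both limits exist and
$$\beta(\lambda)/\beta(1)\longrightarrow\lambda^{-(k-1)/k}.$$

The inequality follows from a standard Jensen argument in sequential prediction. The new part is its sharpness. Already with binary labels, $T=1/4$ can nearly halve the limiting loss.

**All possible shapes:** Our main result is that Theorem 3 contains every restriction on the shape of a continuous limit curve.

**Theorem 6.** For a continuous function $h:I\to\mathbb R$, the following are equivalent.

1. Some problem has a limit curve on $I$ equal to $h$ plus a constant.
2. There are a nonincreasing $g:I\to\mathbb R$ and $C<\infty$ such that
$$|h(\lambda)-h(1)-K_g(\lambda)|\le C(\lambda-1)^2\qquad(\lambda\in I).$$

If $h$ is twice continuously differentiable, both are equivalent to $h'(1)=0$. Binary labels suffice if $h$ may also be multiplied by a positive constant.

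For example, $|\lambda-1|^{3/2}$ occurs, with $g(s)=-3\,\mathrm{sign}(s-1)|s-1|^{1/2}$. Its negative does not.

The construction adds a hyperparameter $\alpha\in I$ to the histogram, in such a way that the tempered posterior of $\alpha$ concentrates at $\lambda$. The model can then incur a different loss at each temperature. This device only adds loss relative to $\lambda=1$, and the histogram supplies the gain.

**Insight 2.** With abundant data, the slope at $\lambda=1$ cannot tell us whether tempering helps. The limit curve is flat there whether $\lambda=1$ is the best choice, the worst choice or an inflection point.

## 5 Data augmentation (DA) and the permanent CPE

The proof of Proposition 2 treats a test point as one more training point with a different weight. Under DA this is no longer possible, because training and test points are scored by different losses. The conclusion then fails completely. The proof is in Appendix C.

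**Theorem 7.** Let $h:I\to(\ln2,\infty)$ be continuous. There are a problem with binary labels and a group of two input transformations preserving $\nu$ such that, under uniform augmentation by this group,
$$B(p^\lambda_{n,\mathrm{DA}})\longrightarrow h(\lambda)$$
in probability and in mean, for every $\lambda\in I$.

**Insight 3.** Within our setting, no prior or likelihood can give the limit curve a negative slope at $\lambda=1$. Augmentation by an exact symmetry can give it any slope.

**Related work on augmentation.** Izmailov et al. (2021) found that the CPE largely disappears when DA is switched off. Zhang et al. (2023) express the change in slope caused by DA through covariances. Theorems 3 and 7 show that DA can produce limiting behavior that misspecification alone cannot.

Nabarro et al. (2022) build augmentation into a proper likelihood and still observe a CPE. If such a likelihood has bounded log-loss and is also used at test time, Theorem 3 applies to it. Any effect that survives in the limit is then of second order at $\lambda=1$.

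## 6 Conclusions

Infinite data force the Bayesian temperature to be stationary. They force nothing else on the shape of a smooth limit curve, and under DA they do not force even that. Cooling can keep a permanent advantage, with the sharp factor $T$.

These results concern fixed models with bounded log-loss, and the slope of the limit curve rather than the limit of finite-sample slopes. Our examples are misspecified nonparametric models with noise labels. They establish what is possible, and do not show which curves arise for practical neural networks.

## A Proofs for Section 3

We vary the weight of one observation and then sum over sample sizes. Both steps are familiar: see Watanabe (2010) for the first, and Aizenman et al. (2003) and Grünwald (2012) for the second.

### A.1 Proof of Proposition 2

Let $F_n(\lambda)=-\mathbb E\ln\int p(D_n|\theta)^\lambda\,p(d\theta)$, so that $F_n'=ng_n$. For fixed $n$ and $\lambda$, define
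$$\phi(s)=-\mathbb E\ln\mathbb E_{p_n^\lambda}\big[p(y_{n+1}|x_{n+1},\theta)^s\big].$$
Boundedness justifies differentiating under the expectations. We have
$$\phi(1)=b_n(\lambda),\qquad\phi(\lambda)=F_{n+1}(\lambda)-F_n(\lambda),\qquad\phi'(\lambda)=g_{n+1}(\lambda). \tag{3}$$
For the last equality, $\phi'(\lambda)$ is the expected loss on observation $n+1$ under $p_{n+1}^\lambda$, and the observations are exchangeable.

The quantity $-\phi''(s)$ is an expected variance of a variable in $[0,M]$, so it lies in $[0,M^2/4]$. Taylor's theorem at $s=\lambda$ gives
$$b_n(\lambda)=F_{n+1}(\lambda)-F_n(\lambda)-(\lambda-1)g_{n+1}(\lambda)-R_n(\lambda),$$
with $R_n$ in the stated range. Subtract $b_n(1)=F_{n+1}(1)-F_n(1)$ and use $F_n(\lambda)-F_n(1)=nu_n$. Since $u_{n+1}-(\lambda-1)g_{n+1}(\lambda)=K_{g_{n+1}}(\lambda)$, this gives (1). ∎

### A.2 Proof of Theorem 3

Put $H_m=\sum_{n=1}^m1/n$ and $\bar g_m=H_m^{-1}\sum_{n=1}^mg_{n+1}/n$. Averaging (1) gives
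$$\frac1{H_m}\sum_{n=1}^m\frac{b_n(\lambda)-b_n(1)}n=\frac{u_{m+1}-u_1}{H_m}+K_{\bar g_m}(\lambda)-\frac1{H_m}\sum_{n=1}^m\frac{R_n(\lambda)}n .$$
The left side tends to $\beta(\lambda)-\beta(1)$. The first term on the right tends to zero.

The functions $\bar g_m$ are monotone and uniformly bounded. By Helly's selection theorem, a subsequence converges at every point of $I$ to a nonincreasing $g$. Along it, $K_{\bar g_m}\to K_g$ by dominated convergence. This proves (2). If $g_n$ converges, $\bar g_m$ has the same limit.

Finally, for $\lambda>1$,
$$0\le K_g(\lambda)\le(\lambda-1)\big(g(1+)-g(\lambda)\big)=o(\lambda-1)\quad\text{as }\lambda\downarrow1 .$$
The same argument applies from the left. Hence $\beta'(1)=0$. ∎

## B Proofs for Section 4

We first compute the limit for a general histogram, and deduce Theorems 4 and 5. We then build the model with the hyperparameter $\alpha$ and prove Theorem 6. Since losses are bounded, their convergence in probability implies convergence in mean.

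### B.1 The limit for a histogram

Fix $\lambda>0$. For a vector $\mathbf m=(m_\sigma)$ of $k$ label counts with average $\bar m$, let $\mu_\sigma\propto e^{-2\lambda am_\sigma}$ be the tempered posterior within a bin. The centered log-evidence and the test loss of the bin are
$$\psi(\mathbf m)=\ln\Big(\frac1k\sum_\sigma e^{-2\lambda a(m_\sigma-\bar m)}\Big),\qquad\chi(\mathbf m)=-\frac1k\sum_y\ln\sum_\sigma\mu_\sigma\,p(y|\sigma).$$
Let $\mathbf m(t)$ have independent Poisson$(t/k)$ entries, and put
$$\varphi(t)=\mathbb E\,\psi(\mathbf m(t)),\qquad\Phi_\lambda(r)=\int_r^{2r}\varphi(1/u)\,du,\qquad\Phi_\lambda(0)=0 .$$

We have $\psi(0)=0$ and $\psi\ge0$, and adding one label changes $\psi$ by at most $2\lambda a$. Adding a uniform label does not decrease its mean, by Jensen's inequality. So $\varphi$ is continuous and nondecreasing.

Also $\psi\le2\lambda a\max_\sigma|m_\sigma-\bar m|$, and $\mathbb E\sum_\sigma(m_\sigma-\bar m)^2\le t$ for $\mathbf m=\mathbf m(t)$. Therefore $\varphi(t)\le2\lambda a\min(t,\sqrt t)$, and $\Phi_\lambda$ is bounded and continuous on $[0,\infty)$.

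**Lemma 8.** Suppose that $\Phi_\lambda(r)-cr$ has a unique maximizer $r_\lambda$ on $[0,\infty)$, and that $r_\lambda>0$. Let $n'=n/\ln2$. Then, in probability, the tempered posterior of $N/n'$ concentrates at $r_\lambda$, and
$$B(p_n^\lambda)\longrightarrow\frac1{\ln2}\int_1^2\mathbb E\,\chi\Big(\mathbf m\big(\tfrac1{r_\lambda v}\big)\Big)\frac{dv}v . \tag{4}$$

*Proof.* Let $\mathbf m_j$ be the counts in $C_j$, and let $\Psi_N=\sum_{j=N}^{2N-1}\psi(\mathbf m_j)$. The tempered posterior of $N$ is proportional to $e^{\Psi_N-cN}$.

*Step 1: the mean of $\Psi_N$.* Replace $n$ by a Poisson$(n)$ sample size, using the same sequence of observations. This changes $\mathbb E\Psi_N$ by at most $2\lambda a\sqrt n$, and turns it into $\sum_j\varphi(n|C_j|)$.

Both $\varphi(n|C_j|)$ and $\int_j^{j+1}\varphi(n'/s)\,ds$ lie between $\varphi(n'/(j+1))$ and $\varphi(n'/j)$. The errors telescope to at most $\varphi(n'/N)=O(\sqrt n)$. So, uniformly in $N$,
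$$\mathbb E\Psi_N=n'\,\Phi_\lambda(N/n')+O(\sqrt n).$$

*Step 2: the number of bins.* Choose $L>r_\lambda$ with $cL>2\lambda a$. Since $0\le\Psi_N\le2\lambda an$, the total weight of $N>Ln'$ tends to zero, while $N=1$ has weight at least $e^{-c}$.

Replacing one observation changes $\Psi_N$ by at most $4\lambda a$. McDiarmid's inequality and a union bound give $\max_{N\le Ln'}|\Psi_N-\mathbb E\Psi_N|=o_P(n)$. The remaining $O(n)$ log-weights therefore equal
$$n'\big[\Phi_\lambda(N/n')-cN/n'\big]+o_P(n)$$
uniformly. Continuity and uniqueness of the maximizer give the concentration.

*Step 3: the predictions.* Fix a small $\delta>0$. Consider the bins with
$$(r_\lambda+\delta)n'\le j<2(r_\lambda-\delta)n' .$$
They have total length $1-O(\delta)+o(1)$, and they belong to every partition with $|N/n'-r_\lambda|\le\delta$. On such a bin, all these values of $N$ give the same conditional prediction. Predictive probabilities are bounded below, so
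$$B(p_n^\lambda)=\sum_j|C_j|\,\chi(\mathbf m_j)+O(\delta)+o_P(1),$$
with the sum over these bins.

One observation changes the sum by $O(1/n)$. Hence it concentrates around its mean, and passing to a Poisson sample size changes that mean by $O(n^{-1/2})$. The Poisson mean is a Riemann sum converging to
$$\frac1{\ln2}\int_{r_\lambda+\delta}^{2(r_\lambda-\delta)}\mathbb E\,\chi(\mathbf m(1/u))\,\frac{du}u .$$
Letting $\delta\to0$ proves (4). ∎

### B.2 Proof of Theorem 4

Use labels $\pm1$ and let $S=m_{+}-m_{-}$. Then $\psi=\ln\cosh(\lambda aS)$ and
$$\chi=\ln(2\cosh a)-\Big[\frac12\sum_{y=\pm1}\ln\cosh(\lambda aS+ay)-\ln\cosh(\lambda aS)\Big].$$
Integrating the Fourier formula $\operatorname{sech}^2z=\int_0^\infty\frac{\omega\cos\omega z}{\sinh(\pi\omega/2)}\,d\omega$ twice gives
$$\ln\cosh z=\int_0^\infty(1-\cos\omega z)\,\Lambda(d\omega),\qquad\Lambda(d\omega)=\frac{d\omega}{\omega\sinh(\pi\omega/2)} .$$
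The measure $\Lambda$ has infinite mass, and finite second and fourth moments.

Put $q_\lambda(\omega)=1-\cos(\lambda a\omega)$. For the counts $\mathbf m(t)$, we have $\mathbb E\cos(\lambda a\omega S)=e^{-tq_\lambda(\omega)}$. Therefore
$$\varphi(t)=\int(1-e^{-tq_\lambda})\,d\Lambda,\qquad\mathbb E\,\chi(\mathbf m(t))=\ln(2\cosh a)-\int q_1e^{-tq_\lambda}\,d\Lambda . \tag{5}$$

*Step 1: the limit exists.* Write $\langle f\rangle=\int_1^2\int f\,d\Lambda\,dv$ and $z=q_\lambda(\omega)/(rv)$. Then
$$\Phi_\lambda(r)=r\langle1-e^{-z}\rangle,\qquad\Phi_\lambda'(r)=\langle1-(1+z)e^{-z}\rangle .$$
The last integrand is increasing in $z$. It is dominated by a multiple of $\omega^2$, locally uniformly in $(\lambda,r)$. So $\Phi'_\lambda(r)$ is jointly continuous, and decreases strictly from $\infty$ to $0$ as $r$ grows.

Thus $\Phi_\lambda'(r)=c$ has a unique solution $r_\lambda>0$, which is continuous in $\lambda$. Put $z_\lambda=q_\lambda/(r_\lambda v)$. Lemma 8 and (5) give the continuous limit
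$$\beta_0(\lambda)=\ln(2\cosh a)-\frac{r_1}{\ln2}\langle z_1e^{-z_\lambda}\rangle .$$

*Step 2: the sign of the gain.* The equality $\Phi'_\lambda(r_\lambda)=\Phi_1'(r_1)$ reads
$$\big\langle(1+z_1)e^{-z_1}-(1+z_\lambda)e^{-z_\lambda}\big\rangle=0 .$$
Adding this to $\langle z_1e^{-z_\lambda}-z_1e^{-z_1}\rangle$ yields
$$\beta_0(1)-\beta_0(\lambda)=\frac{r_1}{\ln2}\big\langle e^{-z_1}-e^{-z_\lambda}+(z_1-z_\lambda)e^{-z_\lambda}\big\rangle . \tag{6}$$
The integrand is the gap between the convex function $e^{-z}$ and one of its tangents, so it is nonnegative.

*Step 3: the order of the gain.* For $\lambda\in I$, the numbers $r_\lambda$ are bounded away from $0$ and $\infty$, so the functions $z_\lambda$ are uniformly bounded. Hence (6) is at least a positive constant times
$$\langle(z_1-z_\lambda)^2\rangle\ge\frac{1}{2r_\lambda^2}\operatorname{dist}(q_\lambda,\mathbb Rq_1)^2,$$
with the distance taken in $L^2(\Lambda)$.

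The quotient $(q_\lambda-q_1)/(\lambda-1)$ extends to a continuous map $I\to L^2(\Lambda)$, with value $a\omega\sin(a\omega)$ at $\lambda=1$. This follows by domination with a multiple of $\omega^2$. The quotient is never a multiple of $q_1$, as the coefficients of $\omega^2$ and $\omega^4$ show. By compactness, its distance from $\mathbb Rq_1$ is bounded below.

This proves the quadratic lower bound. The upper bound follows from (2). ∎

### B.3 Proof of Theorem 5

*The inequality.* The function $\phi$ of Appendix A.1 is concave with $\phi(0)=0$, so $\phi(1)\ge\phi(\lambda)/\lambda$. Also $F_m$ is nondecreasing. By (3),
$$\sum_{n=0}^{m-1}b_n(\lambda)\ge\frac{F_m(\lambda)}\lambda\ge\frac{F_m(1)}\lambda=\frac1\lambda\sum_{n=0}^{m-1}b_n(1).$$
Divide by $m$ and let $m\to\infty$.

*Sharpness.* Fix $k$, let $s\in\{1,\lambda\}$ be the power used, and let $a\to\infty$. Implied constants below do not depend on $a$.

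The function $c\mapsto\max_r(\Phi_s(r)-cr)$ is convex, and each maximizer $r$ gives a subgradient $-r$. So the maximizer is unique for all but countably many $c$. For each $a$, choose $c\in[1,2]$ such that both maximizers $r_1$ and $r_\lambda$ are unique.

Let $\underline m=\min_\sigma m_\sigma$. The difference $\psi-2sa(\bar m-\underline m)$ lies in $[-\ln k,0]$ and vanishes for an empty bin. Its mean at $\mathbf m(t)$ is therefore at most $t\ln k$ in absolute value. So, uniformly in $r\ge0$,
$$\Phi_s(r)=\frac{2sa\ln2}k-2saA(r)+O(1),\qquad A(r)=\int_r^{2r}\mathbb E\,\underline m(1/u)\,du,$$
where $A(0)=(\ln2)/k$. The function $A$ is positive and continuous on $[0,\infty)$. Since $\mathbb E\,\underline m(t)\sim(t/k)^k$ as $t\to0$, we have $A(r)\sim A_kr^{1-k}$ as $r\to\infty$, with $A_k>0$.

Thus $r_s$ minimizes $cr+2saA(r)$ up to an additive $O(1)$. Comparison with $r=a^{1/k}$ shows that $A(r_s)\to0$, so $r_s\to\infty$. In particular, Lemma 8 applies for large $a$.

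Substitute $r=(2sa/c)^{1/k}z$. For $r\to\infty$, the objective is
$$c\,(2sa/c)^{1/k}\big(z+A_kz^{1-k}\big)(1+o(1)).$$
The bracket has a unique minimizer $z_k$ and diverges at $0$ and $\infty$. Hence
$$r_s\sim(2sa/c)^{1/k}z_k . \tag{7}$$

If $y$ is the unique least frequent label in a bin, its predictive probability lies in $[e^{-2a}/k,\ ke^{-2a}]$, because $s\ge1$. Otherwise $\mu_y\le1/2$, and the probability is at least $1/(2k)$. Therefore
$$\chi=\frac{2a}k\,\mathbf 1\{\text{the least frequent label is unique}\}+O(1).$$
As $t\to0$, this event has probability asymptotic to $k(t/k)^{k-1}$. By (4),
$$\beta(s)=C_k\,a\,r_s^{1-k}(1+o(1))+O(1)$$
for some $C_k>0$. By (7), the main term has order $a^{1/k}$, and $\beta(\lambda)/\beta(1)\to\lambda^{-(k-1)/k}$. ∎

### B.4 A model that identifies the temperature

From now on, $\beta_0$ is the curve of the binary histogram with $a=c=1$. Choose:

- a number $\eta\in(0,1)$, and put $\gamma=(1-\eta)/4$;
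- Borel functions $w_1,w_2:I\to[0,1]$;
- continuous functions $U,V:I\to[0,\infty)$.

An input is $x=(l,v,o)$, with independent coordinates. The region $l$ equals $0$ with probability $\eta$, and each of $1,2,3,4$ with probability $\gamma$. The position $v$ is uniform on $[0,1)$, and the orientation $o$ is a uniform sign. The label is an independent uniform sign. Augmentation flips $o$ with probability $1/2$, which preserves $\nu$.

The parameter consists of the histogram's $(N,\sigma)$, an independent uniform $\alpha\in I$, and independent uniform signs $\tau_0$ and $\tau_{l,i}$, for $l=1,2$ and $0\le i<2^N$. The model is $p(y|x,\theta)=e^{yf}/(2\cosh f)$, where
$$f=\begin{cases}
-\sigma_j,& l=0,\ v\in C_j,\ N\le j<2N,\\
l\,\tau_{l,\lfloor2^Nv\rfloor}\,\mathbf 1\{v<w_l(\alpha)\},& l=1,2,\\
\operatorname{arcosh}e^{U(\alpha)},& l=3,\\
o\,\tau_0\operatorname{arcosh}e^{V(\alpha)},& l=4.
\end{cases}$$
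The loss is bounded. If $V=0$, the model ignores $o$, and $p^\lambda_{n,\mathrm{DA}}=p_n^\lambda$.

For $l=1,2$, put $\kappa_l(\lambda)=\lambda^{-1}\ln\cosh(l\lambda)-\ln\cosh l$. Define
$$\Xi_\alpha(\lambda)=U(\alpha)+V(\alpha)-w_1(\alpha)\kappa_1(\lambda)-w_2(\alpha)\kappa_2(\lambda).$$

**Lemma 9.** Suppose that, for some $C>0$ and all $\alpha,\lambda\in I$,
$$C^{-1}(\alpha-\lambda)^2\le\Xi_\alpha(\lambda)-\Xi_\lambda(\lambda)\le C|\alpha-\lambda| . \tag{8}$$
Then for every $\lambda\in I$, in probability,
$$B(p^\lambda_{n,\mathrm{DA}})\longrightarrow\eta\beta_0(\lambda)+(1-\eta)\ln2+\gamma U(\lambda).$$

*Proof.* For $l=1,2$, let $n_l(\alpha)$ count the observations in region $l$ with $v<w_l(\alpha)$. Let $n_3$ and $n_4$ count the observations in regions 3 and 4, and let $Y$ be the sum of the labels in region 3. In region 4, the augmented loss is $\ln2+V(\alpha)$, whatever the values of $y$ and $\tau_0$.

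After integrating out all signs, the posterior of $(N,\alpha)$ is proportional to $\pi_n(N)Z(\alpha)W(N,\alpha)$. Here $\pi_n$ is the histogram's tempered posterior of $N$ given the data in region 0, and
$$\frac{\ln Z(\alpha)}\lambda=\sum_{l=1}^2n_l(\alpha)\kappa_l(\lambda)-n_3U(\alpha)+Y\operatorname{arcosh}e^{U(\alpha)}-n_4V(\alpha),$$
$$W(N,\alpha)=e^{-\lambda\sum_{l=1}^2n_l(\alpha)\kappa_l(\lambda)}\ \mathbb E_\tau\prod_{i:\,l_i\in\{1,2\}}\big(2p(y_i|x_i,\theta)\big)^\lambda .$$

*Step 1: $W$ is negligible.* Each factor in the product is either $1$ or of the form $e^{\lambda ly\tau}/(\cosh l)^\lambda$. Averaging the latter over either $y$ or $\tau$ gives $e^{\lambda\kappa_l(\lambda)}$. This has two consequences.

- The mean of $W(N,\alpha)$ over the labels in regions 1 and 2 is $1$. Neither $\pi_n$ nor $Z$ depends on those labels.
- If no two observations share a dyadic interval of length $2^{-N}$, then $W(N,\alpha)=1$. With probability at least $1-n^22^{-\sqrt n}$, this holds for all $N\ge\sqrt n$ simultaneously.

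Let $\rho_n$ be the product probability measure proportional to $\pi_n(N)Z(\alpha)\,d\alpha$. On the event just described,
$$\int|W-1|\,d\rho_n\le\int_{N<\sqrt n}(W+1)\,d\rho_n .$$
The right side has mean $2\,\mathbb E\,\pi_n(N<\sqrt n)$. This tends to zero by Lemma 8, applied conditionally on the number of observations in region 0. So the posterior of $(N,\alpha)$ is within $o_P(1)$ of $\rho_n$ in total variation.

*Step 2: $\alpha$ concentrates.* By the Glivenko–Cantelli theorem and the law of large numbers, $n^{-1}\ln Z(\alpha)\to-\lambda\gamma\,\Xi_\alpha(\lambda)$ uniformly in $\alpha$, almost surely.

Fix $\delta>0$. By (8), $\Xi_\alpha(\lambda)-\Xi_\lambda(\lambda)$ is at least $\delta^2/C$ when $|\alpha-\lambda|\ge\delta$, and at most half of that on a subinterval of $I$ of positive length. So the posterior of $\alpha$ concentrates at $\lambda$.

*Step 3: the test loss in each region.*

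- In region 0, the prediction is uniformly within $o_P(1)$ of the histogram's. The loss tends to $\beta_0(\lambda)$.
- In regions 1 and 2, discard the dyadic intervals of length $2^{-\lceil\sqrt n\rceil}$ that contain training points. Their total length tends to zero. Elsewhere, given $N\ge\sqrt n$, the relevant sign is still uniform. The loss tends to $\ln2$.
- In region 3, continuity of $U$ gives the limit $\ln2+U(\lambda)$.
- In region 4, $\tau_0$ is still uniform and independent of $\alpha$. The loss is $\ln2$.

Weighting these by the probabilities of the regions proves the lemma. ∎

### B.5 Proof of Theorem 6

Theorem 3 shows that (1) of the statement implies (2), and its proof shows that condition (2) forces $h'(1)=0$. If $h$ is twice continuously differentiable with $h'(1)=0$, condition (2) holds with $g=0$. It remains to construct a problem from a pair $(h,g)$ satisfying that condition.

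Call a family of functions $\xi_\alpha$ on $I$ *admissible* if
$$\xi_\alpha(\lambda)=\xi_\alpha(1)-\zeta_1(\alpha)\kappa_1(\lambda)-\zeta_2(\alpha)\kappa_2(\lambda)$$
for bounded Borel coefficients $\zeta_1,\zeta_2$. Note that $\kappa_l(1)=0$. We need two such families. Both use the tangent construction of proper scoring rules (Savage, 1971).

*The first family.* We have $\kappa_l'(s)=J(ls)/s^2>0$, where $J(z)=\int_0^zt\operatorname{sech}^2t\,dt$. The function
$$\frac{J(z)}{zJ'(z)}=\int_0^1t\Big(\frac{\cosh z}{\cosh tz}\Big)^2dt$$
is strictly increasing for $z>0$. So $\varpi(s)=\kappa_2'(s)/\kappa_1'(s)=J(2s)/J(s)$ satisfies
$$\frac{s\varpi'(s)}{\varpi(s)}=\frac{2sJ'(2s)}{J(2s)}-\frac{sJ'(s)}{J(s)}<0 .$$
By compactness, uniformly on $I\times I$,
$$Q_\alpha(\lambda):=\int_\alpha^\lambda\big(\varpi(\alpha)-\varpi(s)\big)\kappa_1'(s)\,ds\asymp(\lambda-\alpha)^2 . \tag{9}$$
This family is admissible, with $\zeta_1=-\varpi$ and $\zeta_2=1$.

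*The second family.* Put $\kappa=\kappa_1/\kappa_1'(1)$ and
$$P_\alpha(\lambda)=\int_1^\alpha g(s)\kappa'(s)\,ds+g(\alpha)\big(\kappa(\lambda)-\kappa(\alpha)\big).$$
Since $g$ is monotone and bounded on $I$, this family is admissible, and
$$P_\alpha(\lambda)-P_\lambda(\lambda)=\int_\lambda^\alpha\big(g(s)-g(\alpha)\big)\kappa'(s)\,ds\in\big[0,\ C|\alpha-\lambda|\big]. \tag{10}$$
Take $\lambda=1$ and use $\kappa'(s)=1+O(|s-1|)$. This gives
$$0\le P_\alpha(1)=K_g(\alpha)+O((\alpha-1)^2)=h(\alpha)-h(1)+O((\alpha-1)^2).$$

*Combining them.* Define the continuous function
$$u(\alpha)=\epsilon\big(h(\alpha)-h(1)\big)+\beta_0(1)-\beta_0(\alpha).$$
By Theorem 4, we can fix $\epsilon>0$ so small that $u(\alpha)-\epsilon P_\alpha(1)\asymp(\alpha-1)^2$. In particular, $u\ge0$. By (9), the function
$$\varrho(\alpha)=\frac{u(\alpha)-\epsilon P_\alpha(1)}{Q_\alpha(1)}\quad(\alpha\ne1),\qquad\varrho(1)=1,$$
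is bounded away from $0$ and $\infty$.

The family $\xi_\alpha=\epsilon P_\alpha+\varrho(\alpha)Q_\alpha$ is therefore admissible, with $\xi_\alpha(1)=u(\alpha)$. By (9) and (10), it satisfies (8) in place of $\Xi$. Let $\zeta_1,\zeta_2$ be its coefficients.

For a large integer $d$, set
$$\eta=\frac1{d\epsilon},\qquad w_l=\frac12+\frac\eta\gamma\,\zeta_l,\qquad U=\frac\eta\gamma\,u,\qquad V=0 .$$
For $d$ large enough, $\eta<1$ and $0\le w_l\le1$. Then
$$\Xi_\alpha=\frac\eta\gamma\,\xi_\alpha-\frac{\kappa_1+\kappa_2}2,$$
so (8) holds. Since $V=0$, Lemma 9 applies to the ordinary tempered posterior. Its limit curve is
$$\eta\beta_0(\lambda)+(1-\eta)\ln2+\eta u(\lambda)=\text{constant}+\frac{h(\lambda)}d .$$
This proves the assertion for binary labels.

Finally, take the product of $d$ independent copies of this problem, so that inputs, labels and parameters are $d$-tuples. The tempered posterior and its predictive distribution factorize, and the Bayes losses add. The limit curve is $h$ plus a constant. ∎

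## C Proofs for Section 5

### C.1 Proof of Theorem 7

We use the model of Appendix B.4. Since $\min_Ih>\ln2$, we can choose $\eta>0$ so small that
$$U=\frac{h-\eta\beta_0-(1-\eta)\ln2}{\gamma}\ge0 .$$
Let $\zeta_1,\zeta_2$ be the coefficients of the family $Q$ in (9). Choose $\delta>0$ so small that $w_l=\frac12+\delta\zeta_l$ takes values in $[0,1]$. Put
$$V(\alpha)=\max_IU-U(\alpha)+\delta Q_\alpha(1),$$
which is continuous and nonnegative. Then
$$\Xi_\alpha(\lambda)=\max_IU-\frac{\kappa_1(\lambda)+\kappa_2(\lambda)}2+\delta Q_\alpha(\lambda).$$
By (9), condition (8) holds. Lemma 9 gives the limit
$$\eta\beta_0(\lambda)+(1-\eta)\ln2+\gamma U(\lambda)=h(\lambda)$$
in probability. Since the loss is bounded, the convergence also holds in mean. ∎
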